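# A Short Proof of the Threshold Structure for Minimum Age of Information with Non-uniform Status Packet Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a monitoring system is considered in which several devices send multi-packet status updates over noisy channels and all ages have finite upper limits. Zhou and Saad showed that the scheduling and sampling policy that minimizes the average age of information (AoI) has a threshold structure in the AoI at each device. A shorter proof of their theorem is given. It consists of one finite induction, applied directly to the Bellman equation, and one chain of inequalities. The induction runs downward over the value of an age, and rests on the fact that a difference between ages $a$ and $a+1$ either disappears in the next slot or becomes a difference between $a+1$ and $a+2$. The argument applies to every solution of the Bellman equation and needs no value iteration, aperiodicity, or unichain assumption. It also gives the corresponding theorems for their suboptimal policy and for random update arrivals.

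**Index Terms.** Age of information, Markov decision process, threshold policy, status update, scheduling.

## I. Introduction

A monitoring system is useful only while the information at its destination is recent, and the *age of information* (AoI) [2] measures how recent that information is. When one update consists of several packets, the update grows stale during its own transmission. A device must then choose between finishing it and starting over. The authors in [3] study this choice for a single source. Zhou and Saad [1] treat many devices with different update sizes and noisy channels. Their main result, [1, Theorem 1], states that an optimal action which restarts a device remains optimal when the AoI at that device increases.

Such threshold results go back to the replacement rules of Derman [4], and their proofs have two steps. The value function is first shown to be monotone. One then notes that the cost of restarting does not depend on the age, while the cost of every other action is non-decreasing in it. The work lies in the first step. In [1], monotonicity is proved for the iterates of relative value iteration and transferred to the value function by a convergence theorem. The authors in [5] take the same route for gossip networks. The authors in [6] use discounted value iteration for restart problems and then let the discount vanish. Coupling gives another route: the work in [7] lets one trajectory copy the optimal actions of another over an infinite horizon, and the work in [8] treats Poisson's equation for monotone Markov chains. Coupling of neighboring states is used in [9] to bound increments of the value function in a truncated AoI model.

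These monotonicity arguments pass through an auxiliary sequence or an infinite horizon, and the limit needs its own justification. This is more than a formality. Section VI shows that relative value iteration can fail to converge for parameters allowed in [1].

The main contribution of this paper is a proof of [1, Theorem 1] in which the monotonicity step is a *finite induction on the Bellman equation itself*. Working backward from the largest age is a familiar idea when the state is a single truncated age. We credit it to that setting, for which the closest precedent known to us is the aging control analysis of Altman *et al.* [10]. In the present model there are $2K$ ages, and deliveries copy one age into another. Our observation is that one can induct on the *value* of the age at which two states differ, regardless of which device or receiver holds it. This value increases in every slot, even at a delivery. The second step of the proof is the classical one described above. The complete proof is in Appendices A and B and uses no outside result.

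Section II recalls the model, and Section III states the structural results. Sections IV and V apply the argument to the suboptimal policy and the random arrival model of [1]. Section VI gives the non-convergence example, and Section VII concludes.

## II. System Model and Problem Formulation

We use the model of [1]. There are $K$ devices. An update of device $k$ has $L_k\ge 2$ packets, and each transmitted packet arrives with probability $\lambda_k\in(0,1]$.

### A. Monitoring Model

In each slot, device $k$ is assigned one of three actions. It stays idle if $w_k=(0,0)$, continues its current update if $w_k=(1,1)$, and restarts with a fresh update if $w_k=(1,2)$. At most $M$ devices may be active, where $1\le M\le K$. Let $\mathcal W$ be the set of feasible system actions $w=(w_k)_k$.

The channel outcomes in a slot form a vector $\xi=(\xi_k)_k$ of independent Bernoulli variables with means $\lambda_k$, drawn independently in each slot. The outcome of an idle device is ignored.

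### B. Age of Information Model

The state of device $k$ is $X_k=(A_{d,k},A_{r,k},D_k)$. Here $A_{d,k}\in\{0,\dots,\hat A_{d,k}\}$ is the AoI at the device, $A_{r,k}\in\{0,\dots,\hat A_{r,k}\}$ is the AoI at the receiver, and $D_k\in\{1,\dots,L_k\}$ counts the remaining packets. The upper limits are arbitrary positive integers, and $\hat A$ denotes the largest of them. We call the entries $A_{d,k}$ and $A_{r,k}$ the *ages* of the system state $X=(X_k)_k$, and write $D=(D_k)_k$.

Let $[x]_d=\min\{x,\hat A_{d,k}\}$ and $[x]_r=\min\{x,\hat A_{r,k}\}$. The next state $F(X,w,\xi)$ has components

$$
F_k(X_k,w_k,\xi_k)=
\begin{cases}
(\xi_k,\ [A_{r,k}+1]_r,\ L_k-\xi_k), & w_k=(1,2),\\
(0,\ [A_{d,k}+1]_r,\ L_k), & w_k=(1,1),\ \xi_k=1,\ D_k=1,\\
([A_{d,k}+1]_d,\ [A_{r,k}+1]_r,\ D_k-1), & w_k=(1,1),\ \xi_k=1,\ D_k>1,\\
([A_{d,k}+1]_d,\ [A_{r,k}+1]_r,\ D_k), & \text{otherwise.}
\end{cases}
\tag{1}
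$$

These are the dynamics (1)–(3) of [1]. Two properties can be read off from (1).

- **(P1)** Once $D$, $w$, and $\xi$ are fixed, the next packet counts are fixed. Each next age is then either a constant or $\min\{A+1,C\}$, for a fixed age entry $A$ of the current state and a fixed integer $C$.
- **(P2)** If $w_k=(1,2)$, then $F(X,w,\xi)$ does not depend on $A_{d,k}$.

### C. Problem Formulation

The cost of a slot is $c(X)=\sum_k A_{r,k}$. The objective is to choose a policy that minimizes

$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,[c(X(t))].
\tag{2}
$$

## III. Structural Properties of the Optimal Policy

The Bellman equation for (2), in the unknown scalar $\theta$ and real function $V$, is

$$
\theta+V(X)=\min_{w\in\mathcal W}J(X,w),
\qquad
J(X,w)\triangleq c(X)+\mathbb E_\xi\,[V(F(X,w,\xi))].
\tag{3}
$$

Let $\mathcal W^*(X)$ be the set of actions that attain the minimum. The following standard fact explains why these actions are called optimal.

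**Lemma 1.** *Equation (3) has a solution. For every solution, $\theta$ is the minimum of (2) from every initial state, and any stationary policy with $\pi^*(X)\in\mathcal W^*(X)$ for all $X$ attains it.*

*Proof:* See Appendix C. ∎

Lemma 1 is taken from a textbook in [1]. We prove it only for completeness, and the proofs of Lemma 2 and Theorem 1 do not use it. For the rest of this section, $(\theta,V)$ is *any* solution of (3).

**Definition 1.** For an integer $a\ge0$, write $X\to_a Y$ if the state $Y$ is obtained from the state $X$ by changing some, possibly none, of the ages equal to $a$ into $a+1$. All other entries are unchanged.

**Lemma 2.** *If $X\to_aY$, then $J(X,w)\le J(Y,w)$ for every $w\in\mathcal W$. Hence $J(\cdot,w)$ and $V$ are non-decreasing in each age.*

*Proof:* See Appendix A. ∎

As in [1], let $X_{-d,-k}$ consist of all entries of $X$ except $A_{d,k}$, and define

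$$
\phi_w(X_{-d,-k})\triangleq\min\{A_{d,k}: w\in\mathcal W^*(A_{d,k},X_{-d,-k})\},
\tag{4}
$$

with $\min\emptyset=+\infty$. We can now state the threshold theorem.

**Theorem 1.** *Let $w^*\in\mathcal W$ satisfy $w_k^*=(1,2)$. Then*

$$
w^*\in\mathcal W^*(X)\quad\Longleftrightarrow\quad A_{d,k}\ge\phi_{w^*}(X_{-d,-k}).
\tag{5}
$$

*Moreover, if $w^*\in\mathcal W^*(X)$ and $Y$ is obtained from $X$ by increasing $A_{d,k}$, then*

$$
w^*\in\mathcal W^*(Y)\subseteq\mathcal W^*(X).
\tag{6}
$$

*Proof:* See Appendix B. ∎

Statement (5) is [1, Theorem 1]. There, the conclusion is written as $\pi^*(X)=w^*$ with $\pi^*$ defined as an arg min, and the proof verifies that $w^*$ attains the minimum.

The inclusion in (6) also settles ties. Fix any ordering of $\mathcal W$, and let $\pi^*(X)$ be the first element of $\mathcal W^*(X)$. The first element of a set remains first in every subset that contains it. Therefore, for $X$, $Y$, and $w^*$ as in Theorem 1,

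$$
\pi^*(X)=w^*\ \Longrightarrow\ \pi^*(Y)=w^*.
\tag{7}
$$

Applying (7) to one device at a time, we may increase the AoI at all devices that $w^*$ restarts. This gives property (19) of [1] for a single deterministic optimal policy.

The proofs use only (P1), (P2), the finite upper limits, and the fact that $c$ is a non-decreasing function of the receiver ages. They do not depend on the number of ages, the action set, or the law of the noise, provided that the last two are the same in all states. The next two sections use this observation.

## IV. Structure of the Low-Complexity Suboptimal Policy

The suboptimal policy of [1] is built from a base policy that schedules device $k$ with a fixed probability $p_k$. Let $\eta_k$ be a Bernoulli variable with mean $p_k$, independent of $\xi_k$. The per-device Bellman equation is

$$
\theta_k+\hat V_k(X_k)=A_{r,k}+\min_{v\in\{1,2\}}\mathbb E\,\big[\hat V_k\big(F_k(X_k,(\eta_k,\eta_kv),\xi_k)\big)\big].
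\tag{8}
$$

The suboptimal policy minimizes $\hat J(X,w)$, which is defined like $J$ in (3) with $\hat V(X)=\sum_k\hat V_k(X_k)$ in place of $V$. The next result recovers [1, Theorem 2].

**Theorem 2.** *For any solutions of (8), statements (5) and (6) hold with $\mathcal W^*$ and $\phi$ defined from $\hat J$.*

*Proof:* Equation (8) has the form (3) with action $v$ and noise $(\eta_k,\xi_k)$, and its dynamics satisfy (P1). By Appendix A, each $\hat V_k$ is non-decreasing in both ages, so $\hat V$ is non-decreasing in every age. By (P1), increasing an age decreases no age of the next state and leaves the next packet counts unchanged. Thus $\hat J(\cdot,w)$ is non-decreasing in every age, and Appendix B applies to $\hat J$. ∎

## V. Monitoring System with Random Status Update Arrivals

In [1, Section V], each device also has a buffer, which receives a new update with probability $\rho_k$ in each slot. The state gains a third age $A_{b,k}\in\{0,\dots,\hat A_{b,k}\}$, with a finite upper limit $\hat A_{b,k}\ge1$. Its next value $A_{b,k}^+$ is $1$ after an arrival and $\min\{A_{b,k}+1,\hat A_{b,k}\}$ otherwise.

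The dynamics (1) change in two places. The next AoI at the device is $[A_{b,k}+1]_d$ after a restart, and $[A_{b,k}^+]_d$ after a completed delivery. The next result recovers [1, Theorem 3].

**Theorem 3.** *Lemma 2 and Theorem 1 hold for every solution of the Bellman equation of the system with random arrivals.*

*Proof:* Include the arrival indicators in $\xi$, and count the $A_{b,k}$ among the ages. Each new expression above is a constant or has the form $\min\{A_{b,k}+1,C\}$, and none involves $A_{d,k}$. Hence (P1) and (P2) hold, and Appendices A and B apply unchanged. ∎

The transition list in [1] instead sets the next AoI at the device to $1$ when a restart coincides with an arrival. This is a constant, so the proof covers that convention too.

## VI. An Example and Analysis

We show that the convergence of relative value iteration, which is invoked in [1], does not hold throughout the model. Take $K=M=1$, $L_1=2$, $\lambda_1=1$, and both upper limits at least $3$. Always continuing makes the system alternate between $P=(0,2,2)$ and $Q=(1,3,1)$, with costs $2$ and $3$.

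No policy does better from $P$ or $Q$ over any finite horizon. Along any trajectory from these states, $D_1=1$ implies $A_{d,1}\ge1$, so every cost is at least $2$. A cost of $2$ occurs only initially at $P$ or just after a delivery. In both cases $D_1=2$, so the next cost is $3$. Any two consecutive costs therefore sum to at least $5$, and the optimal $n$-slot costs are

$$
U_n(P)=\lfloor 5n/2\rfloor,\qquad U_n(Q)=\lceil 5n/2\rceil .
$$

When relative value iteration starts from zero, its $n$th iterate $V_n$ differs from $U_n$ by a constant. Hence $V_n(Q)-V_n(P)$ alternates between $1$ and $0$, and the iteration does not converge.

The argument in [1] can be repaired by an extra step, such as an aperiodicity transformation [11]. The proof given here covers this case as it stands.

## VII. Conclusion

We have reproved the threshold theorem of Zhou and Saad by a downward induction on the value of an age. This induction replaces the value iteration sequence and its convergence theorem, and it applies to every solution of the Bellman equation. It relies on the finite upper limits of the ages, which are part of the model in [1]. The same argument covers the suboptimal policy and the system with random arrivals.

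## Appendix A: Proof of Lemma 2

We use downward induction on $a$. If $a\ge\hat A$, then $X\to_aY$ forces $X=Y$, and there is nothing to prove.

Suppose that the claim holds for $a+1$, and let $X\to_aY$. Fix $w$ and $\xi$, and put $X^+=F(X,w,\xi)$ and $Y^+=F(Y,w,\xi)$. By (P1), these states have the same packet counts, and their corresponding ages are either equal or of the form $\min\{a+1,C\}$ and $\min\{a+2,C\}$. These two numbers are equal if $C\le a+1$, and are $a+1$ and $a+2$ otherwise. Hence

$$
X^+\to_{a+1}Y^+.
\tag{9}
$$

The induction hypothesis and (3) give

$$
V(X^+)=\min_{w'}J(X^+,w')-\theta\ \le\ \min_{w'}J(Y^+,w')-\theta=V(Y^+).
$$

Averaging over $\xi$ and adding $c(X)\le c(Y)$ yields $J(X,w)\le J(Y,w)$, which completes the induction.

Raising an age one unit at a time shows that $J(\cdot,w)$ is non-decreasing in it. By (3), so is $V$. ∎

## Appendix B: Proof of Theorem 1

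Let $w^*\in\mathcal W^*(X)$ with $w^*_k=(1,2)$, and let $Y$ be obtained from $X$ by increasing $A_{d,k}$. For every $w\in\mathcal W$,

$$
J(Y,w^*)=J(X,w^*)\le J(X,w)\le J(Y,w).
\tag{10}
$$

The equality holds by (P2) and $c(X)=c(Y)$. The first inequality is the optimality of $w^*$ at $X$, and the second is Lemma 2.

Thus $w^*\in\mathcal W^*(Y)$, which gives (5) by the definition (4). If $w\in\mathcal W^*(Y)$, then the two ends of (10) are equal, so $J(X,w)=J(X,w^*)$ and $w\in\mathcal W^*(X)$. This gives (6). ∎

## Appendix C: Proof of Lemma 1

We follow the standard vanishing discount method [12]. Let $\bar c=\max_X c(X)$. For $\beta\in(0,1)$, the contraction principle gives a function $U$ with $0\le U\le\bar c/(1-\beta)$ and

$$
U(X)=c(X)+\beta\min_w\mathbb E_\xi[U(F(X,w,\xi))].
$$

With $m=\min_XU(X)$ and $h=U-m\ge0$, this reads

$$
(1-\beta)m+h(X)=c(X)+\beta\min_w\mathbb E_\xi[h(F(X,w,\xi))].
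\tag{11}
$$

We bound $h$ uniformly in $\beta$.

First, let $\delta_a$ be the maximum of $|h(Y)-h(X)|$ over all pairs $X\to_aY$. Then $\delta_{\hat A}=0$. Relation (9), which depends only on the dynamics, and (11) give $\delta_a\le K+\delta_{a+1}$. So $\delta_a\le K\hat A$ for all $a$. Two states with the same $D$ are joined by at most $2K\hat A$ unit changes of an age. Their values of $h$ therefore differ by at most $B=2K^2\hat A^2$.

Next, let $H(D)$ be the maximum of $h$ over the states with packet counts $D$. Let $\sigma_k$ decrease $D_k$ by one, sending $1$ to $L_k$. Using in (11) the action in which device $k$ continues and all others idle, we get

$$
H(D)\le\bar c+\lambda_kH(\sigma_kD)+(1-\lambda_k)H(D).
$$

That is, $H(D)\le\bar c/\lambda_k+H(\sigma_kD)$. If $D^\circ$ is the vector of packet counts of a state where $h=0$, then $H(D^\circ)\le B$. Every $D$ is carried to $D^\circ$ by at most $L_k-1$ applications of each $\sigma_k$. Hence

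$$
0\le h\le B+\bar c\sum_k\frac{L_k-1}{\lambda_k},
\qquad
0\le(1-\beta)m\le\bar c .
$$

Along some sequence $\beta\uparrow1$, the pair $((1-\beta)m,h)$ thus converges to a pair $(\theta,V)$, and (11) becomes (3).

Finally, let $(\theta,V)$ be any solution of (3). Under any policy,

$$
\mathbb E[c(X(t))]\ge\theta+\mathbb E[V(X(t))]-\mathbb E[V(X(t+1))],
$$

with equality if the actions are chosen from $\mathcal W^*$. Sum over $t=1,\dots,T$, divide by $T$, and use the boundedness of $V$. It follows that (2) is always at least $\theta$, and equals $\theta$ for such a choice of actions. ∎
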